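# Exact Rates, Limit Laws and Step Sizes for Off-Policy LSTD(λ) and TD(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy LSTD(λ) and TD(λ), with standard or emphatic eligibility traces. These traces accumulate products of importance ratios and often have infinite variance. We show that this regime is governed by one exponent $\kappa\in(1,2)$, determined by the policies, the dynamics and the decay of the trace. Both algorithms satisfy finite-sample bounds of order $n^{-(1-1/\kappa)}$, without truncation, projection or logarithmic factors. On finite non-degenerate problems, this is the exact rate of LSTD(λ), whose error with standard traces is asymptotically stable or semistable. The Robbins–Monro conditions are not sufficient: off-policy and emphatic TD(λ) converge almost surely if and only if the step sizes satisfy $\sum_t\alpha_t^\kappa<\infty$.

## 1 Introduction

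LSTD(λ) (Boyan, 2002) and its incremental counterpart TD(λ) fit a linear approximation of a value function from one trajectory. Their finite-sample behavior is well understood when the trajectory follows the policy being evaluated (Lazaric et al., 2012; Tagorti and Scherrer, 2014; Duan and Wainwright, 2022). In particular, Tagorti and Scherrer obtained the rate $\tilde O(1/\sqrt n)$ for every λ. They raised the question of the off-policy case, in which the data come from another policy.

Off-policy traces are reweighted by importance ratios (Bertsekas and Yu, 2009; Geist and Scherrer, 2014). Their variance is typically infinite unless the policies are close or the trace is short. Yu (2012) proved that LSTD(λ) nevertheless converges almost surely. Emphatic TD(λ) (Sutton et al., 2016) does so for step sizes of order $1/t$ (Yu, 2015; Liu et al., 2025). For larger steps, Yu (2016) proved weak convergence of constrained variants.

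Finite-sample analyses cut, damp or restart the traces (Chen et al., 2021; Guan et al., 2022). Guan et al. argue from the growth of the variance that unmodified emphatic TD needs exponentially many samples. We know of no rate for the unmodified algorithms when the variance is infinite.

This paper gives that rate, the limit law of LSTD(λ), and the exact condition on the step sizes of TD(λ). The trace is an affine random recursion. Power tails for such recursions go back to Kesten (1973), Grincevičius (1975) and Goldie (1991), and to Roitershtein (2007) for Markov coefficients. Stable limits for their partial sums, with independent coefficients, are due to Guivarc'h and Le Page (2008) and Buraczewski et al. (2010). Here the trace multiplies a correlated temporal difference and, in TD(λ), the iterate itself. Our main tool is a non-asymptotic maximal inequality for such sums that holds at the critical exponent.

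Section 2 describes the algorithms, and Section 3 states and discusses the results. Section 4 contains the proofs, with one technical lemma deferred to the appendix. Section 5 lists some remaining questions.

## 2 Off-policy LSTD(λ) and related background

Consider a Markov decision process with countable state space $\mathcal X$, countably many actions, and discount factor $\gamma\in(0,1)$. A behavior policy $\pi_0$ generates a trajectory $X_1,a_1,R_1,X_2,\dots$ Given $(X_t,a_t)$, the reward $R_t$ and the state $X_{t+1}$ are independent of each other and of the past, and $|R_t|\le R_{\max}$.

We evaluate a target policy $\pi$ that only uses actions allowed by $\pi_0$. Let $P_\pi$ and $P_0$ be the two state transition kernels, and put
$$\rho_t=\frac{\pi(a_t|X_t)}{\pi_0(a_t|X_t)},\qquad \mathcal F_t=\sigma(X_1,a_1,R_1,\dots,X_t).$$
Then $\mathbb E[\rho_tf(X_{t+1})|\mathcal F_t]=P_\pi f(X_t)$ for bounded $f$. The value function is $v=(I-\gamma P_\pi)^{-1}r$, where $r(x)=\mathbb E[\rho_tR_t|X_t=x]$.

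We write $|\cdot|$ for the Euclidean and Frobenius norms. The features $\phi(x)\in\mathbb R^d$ satisfy $|\phi(x)|\le L$ and form the rows of a matrix $\Phi$. Starting from $z_1=\phi(X_1)$ and $Y_1=1$, define
$$z_{t+1}=\gamma\lambda\rho_tz_t+\omega_{t+1}\phi(X_{t+1}),\qquad Y_{t+1}=c\rho_tY_t+1 .$$
We treat two kinds of traces together.

- The *standard* trace has $\lambda\in(0,1]$, $c=\gamma\lambda$ and $\omega_t=1$.
- The *emphatic* trace has $\lambda\in[0,1]$, $c=\gamma$ and $\omega_t=\lambda+(1-\lambda)Y_t$.

In both cases, induction gives
$$|z_t|\le LY_t,\qquad\text{and}\qquad s_0^Tz_t=Y_t\ \text{ whenever } s_0^T\phi\equiv1. \tag{1}$$

Let $A_t=\rho_tz_t(\phi(X_t)-\gamma\phi(X_{t+1}))^T$ and $b_t=\rho_tz_tR_t$, and let $\hat A_n,\hat b_n$ be their averages over $t\le n$. The two algorithms are
$$\text{LSTD}(\lambda):\ \ \hat\theta_n=\hat A_n^{-1}\hat b_n,\qquad\qquad \text{TD}(\lambda):\ \ \theta_{t+1}=\theta_t+\alpha_t(b_t-A_t\theta_t).$$
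We set $\hat\theta_n=0$ if $\hat A_n$ is singular. Both algorithms aim at $\theta^*=A^{-1}b$, where
$$A=\Phi^T\mathrm{diag}(\tilde\mu)(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi)\Phi,\qquad b=\Phi^T\mathrm{diag}(\tilde\mu)(I-\gamma\lambda P_\pi)^{-1}r .$$
Here $\mu$ is the stationary distribution of $P_0$. The weight is $\tilde\mu=\mu$ for the standard trace, and $\tilde\mu=\lambda\mu+(1-\lambda)\mu(I-\gamma P_\pi)^{-1}$ for the emphatic trace.

**Assumption 1.** There is $\sigma>0$ such that $|Ax|\ge\sigma|x|$ for all $x\in\mathbb R^d$.

The weighted temporal difference at $\theta^*$ is
$$D_t=\rho_t\big(R_t+\gamma\phi(X_{t+1})^T\theta^*-\phi(X_t)^T\theta^*\big).$$
It satisfies $|D_t|\le\rho_tK_*$ with $K_*=R_{\max}+2L|\theta^*|$. When $\hat A_n$ is invertible,
$$n\hat A_n(\hat\theta_n-\theta^*)=S_n,\qquad\text{where } S_n=\sum_{t\le n}z_tD_t . \tag{2}$$

## 3 Main results

We need one assumption on mixing and one on the importance ratios. The ratios may be unbounded, and we never compare the state distributions of the two policies.

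**Assumption 2.** $X_1\sim\mu$, and $\tau=\sup_x\sum_{i\ge0}\|P_0^i(x,\cdot)-\mu\|_1$ is finite.

**Assumption 3.** There are $\kappa\in(1,2]$ and $V:\mathcal X\to[1,\bar V]$ such that, for all $x$,
$$\mathbb E\big[(c\rho_t)^\kappa V(X_{t+1})\,\big|\,X_t=x\big]\le V(x). \tag{3}$$
If $\kappa=2$, the right-hand side is replaced by $\varrho^2V(x)$ for some $\varrho\in[c,1)$.

Put $H=1/(1-c)$ if $\kappa<2$ and $H=1/(1-\varrho)$ if $\kappa=2$, and let
$$B=H^2\big(\tau+H\bar V^{1/\kappa}/c\big).$$
The letter $C$ denotes constants that depend only on $\kappa$.

**Theorem 1 (rate of LSTD(λ)).** *Let Assumptions 1–3 hold. Let $(u_n)$ be a nondecreasing sequence in $(0,\infty]$ with $\sum_nu_n^{-\kappa}\le\delta$, and put $\epsilon_n=CBu_n/(\sigma n)$. With probability at least $1-\delta$, for every $n$ such that $L^2\epsilon_n\le1$, the matrix $\hat A_n$ is invertible and*
$$|\hat\theta_n-\theta^*|\le LK_*\epsilon_n .$$

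For a single $n$, take $u_t=(n/\delta)^{1/\kappa}$ for $t\le n$ and $u_t=\infty$ afterwards. This gives
$$|\hat\theta_n-\theta^*|\le \frac{CLK_*B}{\sigma\,\delta^{1/\kappa}}\;n^{-(1-1/\kappa)} .$$
The choice $u_n=(4n\log^2(n+1)/\delta)^{1/\kappa}$ gives a bound for all $n$ at once. For $\lambda=1$, $\Phi\theta^*$ is the $\mu$-orthogonal projection $\Pi v$ of $v$, and Pythagoras' theorem gives a global error bound.

**Corollary 1.** *For $\lambda=1$, under the conditions of Theorem 1,*
$$\|\Phi\hat\theta_n-v\|_\mu^2\le\|v-\Pi v\|_\mu^2+(L^2K_*\epsilon_n)^2.$$

We now identify the best exponent when states and actions are finite. For $s\ge1$, let
$$Q_s(x,y)=\mathbb E\big[\rho_t^s\mathbf 1\{X_{t+1}=y\}\,\big|\,X_t=x\big].$$
The spectral radius $\mathrm{sp}(Q_s)$ is log-convex in $s$, and $\mathrm{sp}(Q_1)=1$. Suppose that $P_\pi$ is irreducible, so that every $Q_s$ has a positive Perron vector. If $c^2\mathrm{sp}(Q_2)<1$, Assumption 3 holds with $\kappa=2$ and the rate is $1/\sqrt n$. If $c^2\mathrm{sp}(Q_2)>1$, there is a unique *critical exponent* $\kappa\in(1,2)$ with
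$$c^\kappa\,\mathrm{sp}(Q_\kappa)=1, \tag{4}$$
and the Perron vector of $Q_\kappa$ gives equality in (3).

Thus, beyond a threshold, increasing λ in the standard trace lowers the exponent of the rate. For example, if $\pi$ is deterministic and $\pi_0$ picks its action with probability $1/m$, where $c^2m>1$, then
$$1-\frac1\kappa=\frac{\log(1/c)}{\log m}. \tag{5}$$

**Assumption 4.** States and actions are finite, $P_\pi$ is irreducible, $c^2\mathrm{sp}(Q_2)>1$, and $\kappa$ is given by (4). The span of the features contains the constants. Finally, with $p_k=\prod_{j=1}^kc\rho_j$, the sum $\sum_{k\ge0}p_kD_{k+1}$ is not almost surely a function of $X_1$.

The last condition only excludes noiseless returns. It holds, for instance, if the reward is random at one pair $(x,a)$ with $\pi(a|x)>0$.

Let $\Gamma$ be the closed multiplicative group generated by the products of $c\rho$ along the cycles that are possible under $\pi$. Under Assumption 4, it is either $(0,\infty)$ or $q^{\mathbb Z}$ for some $q>1$.

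**Theorem 2 (exact rate and limit law).** *Let Assumptions 1, 2 and 4 hold.*

*(a) There is $c_0>0$ such that $\mathbb P\big(|\hat\theta_n-\theta^*|\ge c_0n^{-(1-1/\kappa)}\big)\ge c_0$ for all large $n$.*

*(b) For every positive nondecreasing sequence $(u_n)$, almost surely,*
$$\limsup_n\frac{n|\hat\theta_n-\theta^*|}{u_n}=\begin{cases}0&\text{if }\sum_n u_n^{-\kappa}<\infty,\\ \infty&\text{otherwise.}\end{cases}$$

*(c) For the standard trace, there is a continuous $\Lambda:\mathbb R^d\to\mathbb C$, with $\Lambda(qs)=q^\kappa\Lambda(s)$ for $q\in\Gamma$, such that for every $s\in\mathbb R^d$,*
$$\mathbb E\exp\big(i\,n^{1-1/\kappa}s^TA(\hat\theta_n-\theta^*)\big)-\exp\big(-n\Lambda(n^{-1/\kappa}s)\big)\longrightarrow0 .$$
*In particular, if $\Gamma=(0,\infty)$, then $n^{1-1/\kappa}(\hat\theta_n-\theta^*)$ converges in law to a nonzero strictly $\kappa$-stable vector. If $\Gamma=q^{\mathbb Z}$, it converges to a semistable vector along every subsequence on which $\log_q n^{1/\kappa}$ converges modulo $1$.*

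For TD(λ) we also need $A$ to be positive definite. With linearly independent features on a finite state space, this always holds for the emphatic trace (Sutton et al., 2016; Yu, 2015). For the standard trace it holds, by continuity, when λ is close to 1. From now on, the step sizes are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$.

**Theorem 3 (rate of TD(λ)).** *Let Assumptions 1–3 hold, with $x^TAx\ge\sigma|x|^2$ for all $x$. Put $T_n=\sum_{t<n}\alpha_t$ and $h=\sigma/(176L^4H^2)$.*

*(a) Let $\delta\in(0,1)$ and suppose that $CL^2B\,(\sum_t\alpha_t^\kappa/\delta)^{1/\kappa}\le\sigma h$. For each $n$, with probability at least $1-\delta$,*
$$|\theta_n-\theta^*|\le Ce^{-\sigma T_n/4}|\theta_1-\theta^*|+\frac{CLK_*B}{\sigma\delta^{1/\kappa}}\max_{t\le n}\ e^{-\sigma(T_n-T_t)/8}\Big(\frac{\alpha_t}h\Big)^{1-1/\kappa}.$$

*(b) If $\sum_t\alpha_t^\kappa<\infty$, then $\theta_n\to\theta^*$ almost surely.*

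*(c) If $\alpha_t=\alpha_1t^{-\beta}$ with $1/\kappa<\beta<1$, then $n^{1-1/\kappa}\big(\frac1n\sum_{t\le n}\theta_t-\hat\theta_n\big)\to0$ in probability.*

For $\alpha_t=8/(\sigma(t+t_0))$, the condition of (a) holds once $t_0$ is large enough, and the maximum is attained at $t=n$. TD(λ) then has the rate $n^{-(1-1/\kappa)}$ of LSTD(λ). By (c), the averaged iterates inherit the limit law of Theorem 2. The condition in (b) is also necessary.

**Theorem 4 (exact step-size condition).** *Under the hypotheses of Theorem 3 and Assumption 4,*
$$\mathbb P(\theta_n\to\theta^*)=\begin{cases}1&\text{if }\sum_t\alpha_t^\kappa<\infty,\\0&\text{otherwise.}\end{cases}$$
*In the second case, if the reward is random at some pair with $\pi(a|x)>0$, the iterates are almost surely unbounded.*

Take emphatic TD with $\gamma=0.9$ and $m=2$ in (5), so that $1/\kappa\approx0.848$. The steps $\alpha_t=t^{-0.8}$ satisfy the Robbins–Monro conditions, and yet the algorithm fails almost surely. Stochastic approximation with infinite-variance additive noise goes back to Krasulina (1969). Here rewards, features and ratios are all bounded, and the heavy tail is created by the algorithm.

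**Remark 1.** Suppose that $\rho_t\le\rho_{\max}$ and $\gamma^2\rho_{\max}>1$. For the emphatic trace, (3) holds with $V\equiv1$ and $1-1/\kappa=\log(1/\gamma)/\log\rho_{\max}$. The sample complexity of unmodified emphatic TD is therefore polynomial in the inverse accuracy. The restarted algorithm of Guan et al. (2022) has a root-mean-square bound with exponent at most $\log(1/\gamma)/(2\log(\gamma\rho_{\max}))$. Our bound holds in probability rather than in mean square. Its exponent is strictly larger, by a factor that tends to 2 as $\gamma\to1$.

**Remark 2.** The classical combination lock shows that no estimator improves the exponent of Theorem 1 under its assumptions (see Hu and Wager, 2023, for a related lower bound). Fix $\kappa<2$, choose $m$ by (5), and use the standard trace with $\phi\equiv1$. On the states $0,\dots,k$, the target action moves from $x$ to $\min(x+1,k)$ and the other action resets to $0$. Then $\tau\le2m/(m-1)$ and $\bar V=1$. The only nonzero reward is in state $k$, and it is either $R_{\max}$ or $-R_{\max}$. Take the least $k$ with $m^k\ge2n$. With probability at least $1/2$ this reward is never seen, while its sign changes $\theta^*$ by at least $R_{\max}c^k\ge R_{\max}(2mn)^{-(1-1/\kappa)}$.

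## 4 Proofs

We first prove a maximal inequality, from which Theorem 1 follows. We then show how often the trace is large, and derive Theorem 2. The last two subsections deal with TD(λ).

### 4.1 A maximal inequality for importance-weighted traces

For $\kappa<2$ we use the weak-$L^\kappa$ norm
$$\|Z\|_*=\sup_{E:\,\mathbb P(E)>0}\ \mathbb P(E)^{1/\kappa-1}\,\mathbb E[|Z|\mathbf 1_E].$$
For $\kappa=2$, $\|\cdot\|_*$ denotes the $L^2$ norm. In both cases,
$$\mathbb E|Z|\le\|Z\|_*,\qquad \mathbb P(|Z|>u)\le(\|Z\|_*/u)^\kappa. \tag{6}$$
Conversely, if $\kappa<2$ and $\mathbb P(|Z|>u)\le(M/u)^\kappa$ for all $u$, integrating the tail gives $\|Z\|_*\le\frac{\kappa}{\kappa-1}M$.

At the critical exponent, the $\kappa$-th moment of $Y_t$ is not bounded in $t$, but its weak norm is.

**Lemma 1.** *Under Assumptions 2 and 3, $\|Y_t\|_*\le C\bar V^{1/\kappa}H$ for all $t$.*

*Proof.* If $\kappa=2$, iterate the inequality
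$$\|V(X_{t+1})^{1/2}Y_{t+1}\|_*\le\varrho\|V(X_t)^{1/2}Y_t\|_*+\bar V^{1/2}.$$

Let $\kappa<2$. Fix $u>0$ and define $F(x,y)=\min\{V(x)y^\kappa,\ u^{\kappa-1}y\}$. For $y>u$ the minimum is the second term. By (3) and $\mathbb E[\rho_t|\mathcal F_t]=1$,
$$\mathbb E[F(X_{t+1},c\rho_tY_t)|\mathcal F_t]\le\min\{V(X_t)Y_t^\kappa,\ cu^{\kappa-1}Y_t\}\le F(X_t,Y_t)-\frac{u^\kappa}{H}\mathbf 1\{Y_t>u\}.$$
On both branches, $\partial_yF\le\kappa\bar Vy^{\kappa-1}$. Also $\mathbb EY_t\le H$, so $\mathbb EY_t^{\kappa-1}\le H^{\kappa-1}$. Hence $f_t=\mathbb EF(X_t,Y_t-1)$ satisfies
$$f_{t+1}\le f_t+\kappa\bar VH^{\kappa-1}-\frac{u^\kappa}H\,\mathbb P(Y_t>u).$$
Since $f_1=0$ and $f_t\ge0$, every Cesàro mean of $\mathbb P(Y_t>u)$ is at most $\kappa\bar V(H/u)^\kappa$.

Finally, $Y_t=\sum_{k=0}^{t-1}\prod_{j=t-k}^{t-1}c\rho_j$, so stationarity makes $\mathbb P(Y_t>u)$ nondecreasing in $t$. The same bound therefore holds for each $t$. ∎

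The next lemma is a weak-type von Bahr–Esseen inequality (see Gouëzel and Melbourne, 2014). We include the short proof.

**Lemma 2.** *Let $\Delta_t$ be random vectors and $M=(\sum_t\|\Delta_t\|_*^\kappa)^{1/\kappa}$. Then $\|\sup_t|\Delta_t|\,\|_*\le CM$. If the $\Delta_t$ are martingale differences, then also $\|\sup_n|\sum_{t\le n}\Delta_t|\,\|_*\le CM$.*

*Proof.* For $\kappa=2$, use $\sup_t|\Delta_t|^2\le\sum_t|\Delta_t|^2$ and Doob's inequality.

For $\kappa<2$, the first claim is a union bound. For the second, let $\Delta_t'$ and $\Delta''_t$ be the conditionally centered versions of $\Delta_t\mathbf 1\{|\Delta_t|\le u\}$ and $\Delta_t\mathbf 1\{|\Delta_t|>u\}$. By (6),
$$\sum_t\mathbb E|\Delta'_t|^2\le CM^\kappa u^{2-\kappa},\qquad\sum_t\mathbb E|\Delta_t''|\le CM^\kappa u^{1-\kappa}.$$
The inequalities of Doob and Markov give $\mathbb P(\sup_n|\sum_{t\le n}\Delta_t|>2u)\le C(M/u)^\kappa$. ∎

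We handle the dependence by a martingale–coboundary decomposition in the manner of Gordin (1969), which is explicit for traces. Let $y_{t+1}=c'\rho_ty_t+\psi_{t+1}$ be adapted, with $0\le c'<1$. Let $g_t$ be a function of the transition $(X_t,a_t,R_t,X_{t+1})$ whose conditional mean $\bar g(x)=\mathbb E[g_t|X_t=x]$ is bounded. Put
$$w=(I-c'P_\pi)^{-1}\bar g,\qquad \xi_t=g_t+c'\rho_tw(X_{t+1})-w(X_t),\qquad U_t=(y_t-\psi_t)w(X_t)^T .$$
Then $\mathbb E[\xi_t|\mathcal F_t]=0$, and expanding $y_t\xi_t^T$ gives
$$y_tg_t^T=\psi_tw(X_t)^T+y_t\xi_t^T+U_t-U_{t+1}. \tag{7}$$

**Lemma 3.** *Let Assumptions 2 and 3 hold, and let $|g_t|\le(1+\rho_t)K$. Put $W_t=z_tg_t^T$ and $\bar W=\sum_x\tilde\mu(x)\phi(x)w(x)^T$, where $w=(I-\gamma\lambda P_\pi)^{-1}\bar g$. Then*
$$W_t-\bar W=\Delta_t+U_t-U_{t+1}, \tag{8}$$
*where the $\Delta_t$ are martingale differences and*
$$|\Delta_t|\le CLKH^2\big((1+\rho_t)Y_t+\tau\big),\qquad|U_t|\le CLKH^2(Y_t+\tau).$$
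*For all nonincreasing weights $\alpha_t\ge0$ and all $i\ge1$,*
$$\Big\|\sup_{j\ge i}\Big|\sum_{t=i}^j\alpha_t(W_t-\bar W)\Big|\,\Big\|_*\le CLKB\Big(\sum_{t\ge i}\alpha_t^\kappa\Big)^{1/\kappa}. \tag{9}$$
*If $\sum_t\alpha_t^\kappa<\infty$, the series $\sum_t\alpha_t(W_t-\bar W)$ converges almost surely.*

*Proof.* Apply (7) with $y_t=z_t$ and $c'=\gamma\lambda$. We have $|w|\le2KH$. Apart from a martingale difference and a coboundary, there remains $\omega_tf_0(X_t)$, where $f_0=\phi w^T$.

For the standard trace, set $f=f_0$. For the emphatic trace, apply (7) again to $Y_tf_0(X_t)$, with $y_t=Y_t$, $\psi_t=1$ and $c'=\gamma$. There remains $f(X_t)$, where $f=\lambda f_0+(1-\lambda)(I-\gamma P_\pi)^{-1}f_0$.

In both cases, $|f|\le2LKH^2$ and $f$ has mean $\bar W$ under $\mu$. The function $\hat f=\sum_{k\ge0}P_0^k(f-\bar W)$ is bounded by $2\tau LKH^2$, and
$$f(X_t)-\bar W=\big[\hat f(X_{t+1})-P_0\hat f(X_t)\big]+\hat f(X_t)-\hat f(X_{t+1}).$$
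Collecting terms and using (1) gives (8) with the stated bounds. Since $\rho_tY_t\le Y_{t+1}/c$, Lemma 1 shows that $\|\Delta_t\|_*$ and $\|U_t\|_*$ are at most $CLKB$.

Lemma 2 bounds the martingale part of (9). The other part is
$$\sum_{t=i}^j\alpha_t(U_t-U_{t+1})=\alpha_iU_i-\sum_{t=i+1}^j(\alpha_{t-1}-\alpha_t)U_t-\alpha_jU_{j+1}.$$
By the triangle inequality, the supremum over $j$ of the first two terms has norm at most $CLKB\alpha_i$. The last term is covered by the first claim of Lemma 2. This proves (9).

Letting $i\to\infty$ in (9) shows that the series is almost surely Cauchy. ∎

### 4.2 Proof of Theorem 1

Apply (9) with $\alpha_t=1/u_t$ to two sequences. The first is $W_t=A_t$, for which $\bar W=A$ and $K=2L$. The second is $W_t=z_tD_t$, for which $\bar W=b-A\theta^*=0$ and $K=K_*$.

By (6), with probability at least $1-\delta$, all the weighted partial sums are bounded by $CL^2B$ and $CLK_*B$ respectively. For any sequence $(x_t)$, summation by parts gives $|\sum_{t\le n}x_t|\le2u_n\max_{j\le n}|\sum_{t\le j}x_t/u_t|$. Hence, for all $n$,
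$$|\hat A_n-A|\le CL^2Bu_n/n,\qquad|S_n|\le CLK_*Bu_n .$$
With a suitable constant in $\epsilon_n$, the condition $L^2\epsilon_n\le1$ implies $|\hat A_n-A|\le\sigma/2$. Then $\hat A_n^{-1}$ exists and has operator norm at most $2/\sigma$, and (2) concludes the proof. ∎

Lemma 3 with $\alpha_t=1/t$ and Kronecker's lemma also give $\hat A_n\to A$ almost surely.

### 4.3 How often the trace is large

**Lemma 4.** *Let Assumptions 2 and 4 hold. Let $E_t$ be the event that $(X_t,a_t,R_t,X_{t+1})$ lies in a fixed set of positive probability.*

*(i) If $\alpha_t$ is positive and nonincreasing with $\sum_t\alpha_t^\kappa=\infty$, then $\limsup_t\alpha_tY_t\mathbf 1_{E_t}=\infty$ almost surely.*

*(ii) There is $c_0>0$ such that $\mathbb P(\max_{t\le n}Y_t\mathbf 1_{E_t}\ge c_0n^{1/\kappa})\ge c_0$ for all large $n$.*

*Proof.* Let $V$ be the Perron vector of $Q_\kappa$. We define a *trial at level $u\ge2$*, started at a stopping time $i$. The process
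$$N_k=\Big(\prod_{j=i}^{i+k-1}c\rho_j\Big)^\kappa\frac{V(X_{i+k})}{V(X_i)}$$
is a martingale with $N_0=1$ and $N_{k+1}\le K_1N_k$ for a constant $K_1$. Let $T$ be its exit time from $(1/2,u)$. The product has conditional mean $c^k$, so
$$\mathbb P(T>k|\mathcal F_i)\le(2\bar V)^{1/\kappa}c^k .$$
Optional stopping gives $1\le\frac12+K_1u\,\mathbb P(N_T\ge u|\mathcal F_i)$. On the event $N_T\ge u$, we have $Y_{i+T}\ge(u/\bar V)^{1/\kappa}$.

Let the trial last $|\mathcal X|$ further steps. Since $P_\pi$ is irreducible, with probability bounded below the trajectory uses actions with $\rho>0$ to reach a state where $E_t$ is possible, and $E_t$ then occurs. Meanwhile $Y$ loses at most a constant factor. So there is $c_1>0$ such that, with conditional probability at least $c_1/u$, the trial contains a time $t$ with $Y_t\mathbf 1_{E_t}\ge c_1u^{1/\kappa}$. We call this a success.

Run trials one after another. Their lengths have uniformly geometric conditional tails. By Chernoff's bound, there is an integer $K_2$, independent of the levels, such that trial $j$ ends before time $K_2j$ except with probability at most $e^{-j}$.

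For (i), fix $M>0$ and give trial $j$ the level $u_j=\max\{2,(M/\alpha_{K_2j})^\kappa\}$. Monotonicity of $\alpha_t$ gives $\sum_j1/u_j=\infty$. By the conditional Borel–Cantelli lemma, infinitely many trials succeed. Hence the limit superior is at least $c_1M$, and $M$ is arbitrary.

For (ii), give the first $\lfloor n/K_2\rfloor$ trials the level $n$. They all fail with probability at most $(1-c_1/n)^{\lfloor n/K_2\rfloor}$, which stays away from 1. ∎

### 4.4 Proof of Theorem 2

Choose $s_0$ with $s_0^T\phi\equiv1$. Let $w$ and $\xi_t$ be defined as in (7) with $g_t=D_t$ and $c'=c$. Both are bounded. Put
$$G_t=\sum_{k\ge0}\Big(\prod_{j=t}^{t+k-1}c\rho_j\Big)\xi_{t+k},\qquad\text{so that}\qquad G_t=\xi_t+c\rho_tG_{t+1}. \tag{10}$$
This series converges in $L^1$, and $\mathbb E[G_t|\mathcal F_t]=0$. Telescoping gives $\sum_kp_kD_{k+1}=w(X_1)+G_1$. By Assumption 4, neither $\xi_t$ nor $D_t$ is almost surely zero.

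**Part (a).** By (1) and (7),
$$s_0^TS_n=\sum_{t\le n}Y_t\xi_t+\sum_{t\le n}w(X_t)-(Y_{n+1}-1)w(X_{n+1}).$$
By (8), $\mathbb ES_n$ is bounded, so $w$ has mean zero under $\mu$. The last two terms are therefore $O_P(\sqrt n)$, which is negligible compared with $n^{1/\kappa}$.

Let $M_n=n^{-1/\kappa}\sum_{t\le n}Y_t\xi_t$ and fix $1<p<\kappa$. Apply Lemma 4(ii) with $E_t=\{|\xi_t|\ge\eta\}$ for a small $\eta>0$. With probability bounded below, the largest increment of this normalized martingale exceeds a positive constant. Doob's $L^p$ inequality then gives $\liminf_n\mathbb E|M_n|^p>0$.

By Lemmas 1 and 2, $\|M_n\|_*$ is bounded, so the variables $|M_n|^p$ are uniformly integrable. Hence $|M_n|$ exceeds a positive constant with probability bounded below. We conclude with (2) and $\hat A_n\to A$.

**Part (b).** If $\sum_nu_n^{-\kappa}<\infty$, Lemma 3 and Kronecker's lemma give $S_n/u_n\to0$. Otherwise, note that
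$$\frac{Y_n|D_n|}{u_n}\le|s_0|\Big(\frac{|S_n|}{u_n}+\frac{|S_{n-1}|}{u_{n-1}}\Big).$$
The left-hand side is unbounded, by Lemma 4(i) with $E_t=\{|D_t|\ge\eta\}$. In both cases we conclude with (2) and $\hat A_n\to A$.

**Part (c).** Let $f_x(u)=\mathbb E[e^{iuG_1}|X_1=x]$. The following lemma is proved in Appendix A.

**Lemma 5.** *The group $\Gamma$ is not trivial. There are continuous functions $\Psi_x$, with $\Psi_x(qu)=q^\kappa\Psi_x(u)$ for $q\in\Gamma$, such that $1-f_x(u)=\Psi_x(u)+o(|u|^\kappa)$ as $u\to0$. Moreover, for a constant $K_3$,*
$$|f_x(u)-f_x(u')|\le K_3|u-u'|\max(|u|,|u'|)^{\kappa-1}, \tag{11}$$
*and $\Psi_x$ satisfies the same inequality.*

*Reduction to a martingale.* By (7), $S_n=\sum_{t\le n}z_t\xi_t+O_P(\sqrt n)$, since $\phi w$ has mean $b-A\theta^*=0$. By (2) and (9), $nA(\hat\theta_n-\theta^*)=S_n+o_P(n^{1/\kappa})$. It thus suffices to study $\varepsilon\sum_{t\le n}z_t\xi_t$, where $\varepsilon=n^{-1/\kappa}$.

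Extend the trajectory and the filtration to all $t\in\mathbb Z$, and start the trace at $-\infty$. This makes $z_t$ stationary and changes it by at most $LHc^t$ in $L^1$, which is negligible. Define
$$\Lambda(s)=\mathbb E\big[\Psi_{X_1}(s^Tz_1)-\Psi_{X_1}\big(s^T(z_1-\phi(X_1))\big)\big].$$
The two terms need not be integrable separately, but by (11) their difference is $O((1+|z_1|)^{\kappa-1})$. So $\Lambda$ is finite and continuous, and it inherits the homogeneity of the $\Psi_x$.

Every subsequence has a further subsequence along which $\varepsilon=q_ny_n$, with $q_n\in\Gamma$ and $y_n\to y>0$. We work along it. Then $n\Lambda(\varepsilon s)\to\ell:=y^{-\kappa}\Lambda(ys)$.

*A recursion for the characteristic function.* Put
$$\zeta_t=s^Tz_t,\qquad\zeta_t'=s^T(z_t-\phi(X_t))=c\rho_{t-1}\zeta_{t-1},\qquad Z_t=\sum_{j=1}^{t-1}\zeta_j\xi_j,$$
and let $\chi_t=\mathbb E\exp(i\varepsilon(Z_t+\zeta'_tG_t))$. Since $\zeta'_tG_t$ is integrable, $\chi_t=\mathbb Ee^{i\varepsilon Z_t}+O(\varepsilon)$ uniformly in $t$. We must show that $\chi_{n+1}\to e^{-\ell}$.

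By (10), $Z_{t+1}+\zeta'_{t+1}G_{t+1}=Z_t+\zeta_tG_t$. Conditioning on $\mathcal F_t$ gives
$$n(\chi_t-\chi_{t+1})=\mathbb E\Big[e^{i\varepsilon Z_t}\cdot n\big(f_{X_t}(\varepsilon\zeta_t')-f_{X_t}(\varepsilon\zeta_t)\big)\Big].$$
By Lemma 5, the second factor converges pointwise to
$$I_t=y^{-\kappa}\big(\Psi_{X_t}(y\zeta_t)-\Psi_{X_t}(y\zeta'_t)\big),$$
and it is dominated by a multiple of $(1+|\zeta_t|)^{\kappa-1}$. It therefore converges in $L^1$, uniformly in $t$ by stationarity. Note that $\mathbb EI_t=\ell$.

*Conclusion of the proof.* Fix $k$, and let $t>k$. In $\mathbb E[e^{i\varepsilon Z_t}(I_t-\ell)]$, we may replace $Z_t$ by $Z_{t-k}$ at a cost $o(1)$, uniformly in $t$, by stationarity and dominated convergence. The resulting expectation has modulus at most
$$\eta_k=\mathbb E\big|\mathbb E[I_t|\mathcal F_{t-k}]-\ell\big|.$$
The chain is finite, irreducible and aperiodic, so its remote past is trivial. Reverse martingale convergence gives $\eta_k\to0$. We have shown that
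$$|\chi_{t+1}-(1-\ell/n)\chi_t|\le(\eta_k+o(1))/n\qquad(k<t\le n).$$
Since $\chi_{k+1}\to1$, it follows that $\limsup_n|\chi_{n+1}-e^{-\ell}|\le e^{|\ell|}\eta_k$. Letting $k\to\infty$ proves the limit in (c).

The statements on convergence in law follow from Lévy's continuity theorem and the homogeneity of $\Lambda$. The limits are nonzero by (a). ∎

### 4.5 Proof of Theorem 3

The error $x_t=\theta_t-\theta^*$ satisfies
$$x_{t+1}=(I-\alpha_tA_t)x_t+\alpha_tz_tD_t. \tag{12}$$
Put $N=2L^2H$, so that $h=\sigma/(44N^2)$. We have $|A_t|\le2L^2\rho_tY_t$, hence $\mathbb E|A_t|\le N$. By (8), $A$ is the Cesàro limit of $\mathbb EA_t$, so $\sigma\le|A|\le N$.

Starting from the first time at which $\alpha_t\le h$, cut time into deterministic blocks $[t_j,t_{j+1})$, each with total step size in $[h,2h]$. Call a block *good* if the sums over that block satisfy
$$\Big|\sum\alpha_t(A_t-A)\Big|\le\frac{\sigma h}4,\qquad\sum\alpha_t(2L^2\rho_tY_t-N)\le Nh. \tag{13}$$
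Lemma 3 controls both sums. For the second, use the scalar trace $Y_t$ with $g_t=\rho_t$, for which $\bar W=1/(1-c)\le H$.

**Controlling one block.** On a good block, $\sum\alpha_t|A_t|\le3Nh\le1$. All partial products of the matrices $I-\alpha_tA_t$ therefore have operator norm at most $e$. Expanding the full product shows that it differs from $I-\sum\alpha_tA_t$ by at most $e^{3Nh}-1-3Nh\le9N^2h^2$.

For $h'\in[h,2h]$, the operator norm of $I-h'A$ is at most
$$(1-2\sigma h'+N^2h'^2)^{1/2}\le1-\sigma h+2N^2h^2 .$$
By (13), the full product has operator norm at most $1-\frac34\sigma h+11N^2h^2=1-\sigma h/2$.

For $t_j\le t\le t_{j+1}$, let $e_t=\sum_{i=t_j}^{t-1}\alpha_iz_iD_i$, and let $\mathcal E_j=\max_t|e_t|$. The difference $x_t-e_t$ follows (12) with the forcing term replaced by $-\alpha_tA_te_t$. These forcing terms have total norm at most $\mathcal E_j$. Hence
$$|x_{t_{j+1}}|\le e^{-\sigma h/2}|x_{t_j}|+4\mathcal E_j,\qquad|x_t|\le e|x_{t_j}|+4\mathcal E_j\quad(t_j\le t\le t_{j+1}). \tag{14}$$

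**Controlling the accumulated noise.** Let
$$\mathcal N_n=\sum_{j:\,t_j\le n}e^{-\sigma(T_n-T_{t_j})/4}\mathcal E_j .$$
By (9), with the weights set to zero after the block, $\|\mathcal E_j\|_*\le CLK_*B\,h^{1/\kappa}\alpha_{t_j}^{1-1/\kappa}$. Moreover, $\sum_{j:\,t_j\le n}e^{-\sigma(T_n-T_{t_j})/8}\le C/(\sigma h)$. The triangle inequality gives
$$\|\mathcal N_n\|_*\le\frac{CLK_*B}{\sigma}\max_{t\le n}\ e^{-\sigma(T_n-T_t)/8}\Big(\frac{\alpha_t}h\Big)^{1-1/\kappa}. \tag{15}$$

**Parts (a) and (b).** The hypothesis of (a) implies $\alpha_1\le h$. By (6) and (9), it also implies that all blocks are good with probability at least $1-\delta/2$. On this event, iterating (14) gives
$$|x_n|\le Ce^{-\sigma T_n/4}|x_1|+C\mathcal N_n .$$
Part (a) follows from (6) and (15).

If $\sum_t\alpha_t^\kappa<\infty$, the series of Lemma 3 converge almost surely. So all but finitely many blocks are good, and $\mathcal E_j\to0$. Then (14) gives $x_n\to0$, which is (b).

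**Part (c).** As in Polyak and Juditsky (1992), we rearrange (12) into
$$A\sum_{t\le n}x_t=S_n-\sum_{t\le n}\frac{x_{t+1}-x_t}{\alpha_t}-\sum_{t\le n}(A_t-A)x_t .$$
Since $nA(\hat\theta_n-\theta^*)=S_n+o_P(n^{1/\kappa})$, it suffices to show that the last two sums are $o_P(n^{1/\kappa})$.

As all but finitely many blocks are good, $|x_t|\le Me^{-\sigma T_t/4}+C\mathcal N_t$ for a finite random $M$. By (15), $\mathbb E\mathcal N_t=O(\alpha_t^{1-1/\kappa})$. Summation by parts bounds the first sum by
$$\frac{|x_1|}{\alpha_1}+\frac{|x_{n+1}|}{\alpha_n}+\sum_{t=2}^n|x_t|\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)=O_P(n^{\beta/\kappa}).$$

For the second sum, write $A_t-A=\Delta_t+U_t-U_{t+1}$ as in (8), and fix a small $\eta>0$. By (b), replacing $x_t$ by $x_t\mathbf 1\{|x_t|\le\eta\}$ changes only finitely many terms of $\sum_t\Delta_tx_t$. By Lemma 2, the modified sum has norm $O(\eta n^{1/\kappa})$. As $\eta$ is arbitrary, $\sum_{t\le n}\Delta_tx_t=o_P(n^{1/\kappa})$.

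There remains
$$U_1x_1-U_{n+1}x_{n+1}+\sum_{t\le n}U_{t+1}(x_{t+1}-x_t).$$
The boundary terms are $O_P(1)$. Since $(x_t)$ is almost surely bounded, the sum is at most a finite random multiple of $\sum_{t\le n}\alpha_tY_{t+1}^2$. By Lemma 1, $\mathbb EY_t^{\kappa-\eta}$ is bounded and, almost surely, $Y_{t+1}\le t^{1/\kappa+\eta}$ for large $t$. Writing $Y^2=Y^{\kappa-\eta}Y^{2-\kappa+\eta}$, we get
$$\sum_{t\le n}\alpha_tY_{t+1}^2=O_P\big(n^{2/\kappa-\beta+O(\eta)}\big).$$
This is $o_P(n^{1/\kappa})$ for small $\eta$, because $\beta>1/\kappa$. ∎

### 4.6 Proof of Theorem 4

The first case is Theorem 3(b). Suppose that $\sum_t\alpha_t^\kappa=\infty$. By (1),
$$s_0^T(\theta_{t+1}-\theta_t)=\alpha_tY_t\Big(D_t-\rho_t\big(\phi(X_t)-\gamma\phi(X_{t+1})\big)^T(\theta_t-\theta^*)\Big). \tag{16}$$
By Lemma 4(i), for a small $\eta>0$, there is almost surely a sequence of times along which $|D_t|\ge\eta$ and $\alpha_tY_t\to\infty$. If $\theta_t\to\theta^*$, the right-hand side of (16) is unbounded along this sequence, while the left-hand side tends to zero. So convergence has probability zero.

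Now let the reward be random at a pair $(x,a)$ with $\pi(a|x)>0$. There is then $\eta>0$ such that this reward differs from any given number by at least $\eta$ with probability at least $\eta$. Condition on all states and actions, which makes the rewards independent. By Lemma 4(i), there is a sequence of visits to $(x,a)$ along which $\alpha_tY_t\to\infty$.

At each of these visits, given the earlier rewards, (16) has modulus at least $\alpha_tY_t\rho_t\eta$ with probability at least $\eta$. By the conditional Borel–Cantelli lemma this happens infinitely often, so $(\theta_t)$ is unbounded. ∎

## 5 Conclusion and Future Work

When off-policy traces have infinite variance, the root $\kappa$ of $c^\kappa\mathrm{sp}(Q_\kappa)=1$ takes the place that the number 2 has in the on-policy theory. The rate $n^{-1/2}$ becomes $n^{-(1-1/\kappa)}$, the Gaussian limit becomes stable or semistable, and the condition $\sum_t\alpha_t^2<\infty$ becomes $\sum_t\alpha_t^\kappa<\infty$.

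We have not optimized the dependence of the constants on $H$ and $\tau$. In the boundary case $c^2\mathrm{sp}(Q_2)=1$, our bounds hold for every $\kappa<2$ but do not identify the correction to $1/\sqrt n$. The limit law is proved for the standard trace only, and the emphatic trace would require a two-dimensional version of Lemma 5. It would also be useful to make Lemma 3 uniform over a class of target policies, in order to analyze policy iteration from a single behavior trajectory.

## Appendix A. Proof of Lemma 5

We adapt the implicit renewal argument of Grincevičius (1975) and Goldie (1991) to characteristic functions. We use the key renewal theorem on the line (Feller, 1971, Chapter XI; Athreya et al., 1978) in the following form.

> Let $\nu$ be a probability law on $\mathbb R$ with mean $m\in(0,\infty)$. Let $k$ be continuous, with $|k(t)|=O(e^{-\eta|t|})$ for some $\eta>0$. Then $g=\sum_{j\ge0}\nu^{*j}*k$ is bounded, and $g(t)-g_\infty(t)\to0$ as $t\to+\infty$. Here $g_\infty\equiv\frac1m\int k$ if $\nu$ is non-arithmetic, and $g_\infty(t)=\frac lm\sum_{j\in\mathbb Z}k(t+jl)$ if $\nu$ is arithmetic with span $l$.

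**Regeneration.** Start from $X_1=x$, and let $T$ be the first $j\ge1$ with $X_{j+1}=x$. By the strong Markov property,
$$G_1=\Xi+MG',\qquad M=p_T,\qquad\Xi=\sum_{j<T}p_j\xi_{j+1},$$
where $G'$ is a copy of $G_1$ independent of $(M,\Xi)$. We have $\mathbb EM\le c<1$. Since $\mathbb EG_1=0$, also $\mathbb E\,\Xi=0$.

Reweight each transition by $(c\rho_t)^\kappa V(X_{t+1})/V(X_t)$, where $V$ is the Perron vector of $Q_\kappa$. This defines a finite irreducible chain, with law $\tilde{\mathbb P}$. Hence $\mathbb EM^\kappa=\tilde{\mathbb P}(T<\infty)=1$. For $p>\kappa$,
$$\mathbb E\big[p_j^{\,p}\,\mathbf 1\{T\ge j\}\big]\le\bar V\,(\max c\rho)^{(p-\kappa)j}\ \tilde{\mathbb P}(T\ge j).$$
The last factor decays geometrically. So $M$ and $\Xi$ belong to $L^p$ for some $p\in(\kappa,2)$.

Let $\nu$ be the law of $\log M$ under the probability $M^\kappa\,d\mathbb P$. Its mean is the derivative at $\kappa$ of the convex function $s\mapsto\mathbb EM^s$. This mean is finite, and it is positive because $\mathbb EM<1=\mathbb EM^\kappa$.

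Any cycle that is possible under $\pi$ can be inserted into such a cycle through $x$, and a cycle through $x$ splits into first-return cycles. The support of $\nu$ therefore generates the closed group $\log\Gamma$. In particular, $\Gamma$ is not trivial.

**The renewal equation.** For $u=e^{-t}$, put
$$g(t)=u^{-\kappa}(1-f_x(u)),\qquad k(t)=u^{-\kappa}\,\mathbb E\big[(1-e^{iu\Xi})f_x(uM)\big].$$
The identity $f_x(u)=\mathbb E[e^{iu\Xi}f_x(uM)]$ becomes $g=\nu*g+k$. With independent copies $M_1,M_2,\dots$ of $M$,
$$\nu^{*j}*g(t)=u^{-\kappa}\,\mathbb E[1-f_x(uM_1\cdots M_j)]\longrightarrow0\qquad(j\to\infty).$$
Hence $g=\sum_{j\ge0}\nu^{*j}*k$.

The function $k$ is continuous, and $|k(t)|\le2e^{\kappa t}$. For the decay as $t\to+\infty$, note that $|1-f_x(y)|\le\min(2,|y|\,\mathbb E|G_1|)=O(|y|^{p-1})$. Using $\mathbb E\,\Xi=0$ and Hölder's inequality,
$$u^\kappa|k(t)|\le\mathbb E|1+iu\Xi-e^{iu\Xi}|+\mathbb E\big[|u\Xi|\,|1-f_x(uM)|\big]=O(u^p).$$
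The renewal theorem therefore applies. Define $\Psi_x(u)=u^\kappa g_\infty(-\log u)$ for $u>0$, with $\Psi_x(0)=0$ and $\Psi_x(-u)=\overline{\Psi_x(u)}$. This gives the required expansion and homogeneity.

**The Lipschitz bound.** Since $g$ is bounded, $|1-f_x(u)|=O(|u|^\kappa)$ on $\mathbb R$. The truncation inequality gives
$$\mathbb P(|G_1|>y)\le\frac y2\int_{-2/y}^{2/y}(1-f_x(u))\,du=O(y^{-\kappa}).$$
As $G_1$ is centered,
$$|f_x'(u)|=\big|\mathbb E[G_1(e^{iuG_1}-1)]\big|\le\mathbb E\min(|u|G_1^2,\,2|G_1|)=O(|u|^{\kappa-1}).$$
This proves (11). The bound passes to $\Psi_x$, because $\Psi_x(u)=\lim q^{-\kappa}(1-f_x(qu))$ as $q\to0$ in $\Gamma$. ∎
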